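# Zero-Sum Opt-Out Games on a Fixed Stage Graph Have Polynomial Simulation Cost Exactly When the Graph Is Acyclic

Claude

*Autonomous unpublished manuscript*

## Abstract

An opt-out game is a zero-sum Markov game played along a Markov chain that neither player can steer. We add finitely many *stages* that the players do control, with the permitted changes of stage given by a fixed directed graph. We ask for which graphs the value can be estimated from a simulator, on arbitrary state spaces, at a cost polynomial in the horizon $H$ and the inverse accuracy $1/\epsilon$. The answer is: exactly the acyclic ones.

If the graph has a directed cycle, even on two stages, then every algorithm needs $(1/\epsilon)^{\Omega(\log\log H)}$ simulator calls in the worst case, for large $H$ and $2^{-\sqrt H}\le\epsilon\le2^{-9}$. With one-step rewards in $[-1,1]$, even an additive error of one requires $H^{\Omega(\log\log H)}$ calls. Conversely, every fixed acyclic graph admits a polynomial algorithm that uses no basis functions. Its exponent depends on the graph and is very large.

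## 1 Introduction

Planning from a simulator takes a number of samples exponential in the horizon unless the problem has some structure. This is true already for Markov decision processes (MDPs) (Kearns, Mansour & Ng, 2002). Lagoudakis and Parr (2002) identified a useful structure for games. In their *opt-out game* the state follows an uncontrolled chain, and the players' simultaneous actions decide only whether play continues and what is paid. They showed that linear value function approximation is stable for this game, as it is for optimal stopping (Tsitsiklis & Van Roy, 1999). They also noted that such bounds give no *a priori* guarantee, and they proposed flow control games (Altman, 1994) as a further target.

Many applications lie just outside the opt-out model. Business partners cannot move the market, but they can launch, suspend or restart their venture. A router cannot change the traffic, but it can change the contents of its buffer. In each case a huge uncontrolled state is accompanied by a small controlled one, which we call the stage. How much control over the stage can the players have before a polynomial guarantee becomes impossible?

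This paper answers that question for every fixed graph of permitted stage changes. Our main contribution is the negative half: one reversible decision between two stages rules out polynomial cost. The lower bound is unconditional. It holds when the chain is a known sequence of fair coin tosses, only the final rewards are unknown, and the algorithm may inspect any state it likes. We also prove the converse, so the classification is exact.

The hard games exploit the presence of an opponent. One player guarantees a floor and the other imposes a cap, so the payoff is neither convex nor concave in the conditional probability of a good outcome. The value then depends on whether news arrives all at once or over three consecutive steps. An algorithm must locate those steps to tell the difference, and the cycle lets us nest this search inside itself.

The closest positive result in the literature is that of Chen and Goldberg (2018). They solve optimal stopping with rewards in $[0,1]$ and horizon $T$ using $\exp(O(\epsilon^{-2}))\,T^{O(1/\epsilon)}$ samples. The multilevel method of Beck, Jentzen, Kleinberg and Kruse (2023) is polynomial in $1/\epsilon$, with an exponent that may grow as the discount factor approaches one. The estimator of Syed and Wang (2023) has a cost exponential in the number of nested expectations. On the negative side, the lower bound of Kearns et al. lets the player steer through an exponentially large tree, so it does not apply to an uncontrolled chain with two stages.

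## 2 Staged Opt-Out Games

Let $G$ be a finite directed graph without self-loops, whose vertices are the stages. A *$G$-game* has a measurable state space $\mathcal S$, a Markov kernel $P$ on $\mathcal S$, and a discount factor $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$ and assume that all data are measurable.

In state $s$ and stage $i$, the agent and the opponent simultaneously choose actions $a$ and $o$ from finite sets. The opponent pays the agent $\mathcal R(s,i,a,o)\in[-1,1]$. With probability $p(i'|s,i,a,o)$ the next stage is $i'$, where either $i'=i$ or $(i,i')$ is an edge of $G$. With the remaining probability the game ends. The next state is drawn from $P(\cdot|s)$ independently. The value is the unique bounded solution of

$$V(s,i)=\operatorname{val}_{a,o}\Big[\mathcal R(s,i,a,o)+\gamma\sum_{i'}p(i'|s,i,a,o)\,PV(s,i')\Big].\tag{1}$$

Here $PV(s,i')$ is the expectation of $V(\cdot,i')$ at the next state, and val is the minimax value of a matrix game. Note that $|V|\le H$. A graph with one vertex gives the opt-out game.

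A *call* at state $s$ returns the tables $\mathcal R$ and $p$ at $s$, together with an independent sample from $P(\cdot|s)$. An algorithm is given $\gamma$, $\epsilon$ and an initial state and stage. On every $G$-game, it must estimate the initial value within $\epsilon$ with probability at least $2/3$. Let $\mathcal C_G(H,\epsilon)$ be the least worst-case expected number of calls that suffices.

**Theorem 2.1** *Fix $G$.*

*(a) If $G$ has a directed cycle, there are $c>0$ and $H_0$ such that for all $H\ge H_0$ and $2^{-\sqrt H}\le\epsilon\le 2^{-9}$,*

$$\mathcal C_G(H,\epsilon)\ge(1/\epsilon)^{c\log\log H}\qquad\text{and}\qquad \mathcal C_G(H,1)\ge H^{c\log\log H}.$$

*These bounds hold even if $P$ is known and calls are allowed at all states.*

*(b) If $G$ is acyclic, there is a constant $C_G$ such that $\mathcal C_G(H,\epsilon)\le(H/\epsilon)^{C_G}$ for all $\epsilon\le1/2$. Calls are needed only at the initial state and at states returned by earlier calls. The same bound holds for the expected running time, if real arithmetic, elementary functions, uniform random draws, and forming and solving one matrix game have unit cost.*

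Section 3 proves (a). Sections 4 and 5 prove (b).

## 3 Reversible Decisions

Suppose $G$ has a directed cycle of length $L\ge2$. Choose an edge of this cycle, and call its tail *waiting* and its head *committed*. We first build an undiscounted game of finite length. Fix an integer $m\ge4$ and let $n=4^m$.

### 3.1 The hard games

A *block* consists of three bits, and a *word* $y=(y_1,\dots,y_n)$ consists of $n$ blocks. Let $h_0$ be the first bit of a block and let $h_1$ be its majority bit.

An *instance of level $\ell$* assigns a label in $\{0,1\}$ to every sequence of $\ell$ words. Each instance has a *type* $b\in\{0,1\}$. At level $0$, the instance of type $b$ is the single label $b$. At level $\ell\ge1$, a random instance of type $b$ is generated as follows.

1. Choose a position $\tau$ uniformly from $\{1,\dots,n\}$.
2. For each sequence $w$ of $\tau-1$ blocks, choose an independent uniform bit $\beta_w$.
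3. For each first word $y$, label its continuations by an independent random instance of level $\ell-1$. This is the *child* $y$, and its type is $\beta_{(y_1,\dots,y_{\tau-1})}\oplus h_b(y_\tau)$.

Hiding the relevant structure at an unknown depth of a tree is a device from property testing (Fischer, Goldhirsh & Lachish, 2016). Processes that can be distinguished only through nested conditional laws were studied by Hoover and Keisler (1984).

Define $g_\ell=32^{-\ell}$, $v_0=0$ and $v_\ell=v_{\ell-1}+\frac58g_{\ell-1}$. For $\ell\ge1$ put

$$\mathrm{floor}_\ell=v_{\ell-1}+\tfrac12g_{\ell-1},\qquad \mathrm{cap}_\ell=v_{\ell-1}+\tfrac34g_{\ell-1}.$$

All these numbers lie in $[0,1]$.

The game for an instance of level $k$ has rounds $\ell=k,k-1,\dots,1$. In each round the chain tosses $3n$ fair coins, producing one word. The state is the time together with all tosses so far. Every round starts in the waiting stage.

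There is a decision before each toss, and one more after the last toss of the round. In the waiting stage of round $\ell$, the rules for a decision are:

- If the opponent *cancels*, the game ends with reward $\mathrm{cap}_\ell$.
- Otherwise the agent's action takes effect. The agent may *quit* with reward $\mathrm{floor}_\ell$, *commit* by moving to the committed stage, or *wait*.

Actions have no effect in the other stages. The round ends with $L-1$ steps without tosses. During these steps a committed play moves around the cycle to the waiting stage, and a waiting play stays where it is.

A play that survives all rounds ends at time $T=k(3n+L)$, and its reward is the label of the $k$ words. All other rewards are zero. Only the final rewards depend on the instance, so a call reveals at most one label.

**Lemma 3.1** *Every instance of level $\ell$ and type $b$ gives a game of value $v_\ell+b\,g_\ell$.*

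**Proof:** This is clear at level $0$. For the induction step, rescale payoffs so that children of types $0$ and $1$ have values $0$ and $1$. The floor becomes $1/2$ and the cap becomes $3/4$.

Fix the instance. At a decision in the first round, let $\pi$ be the conditional probability, given the tosses so far, that the child will have type $1$. Committing is worth $\pi$. If waiting is worth $w$, the decision has value

$$\min\{\tfrac34,\ \max\{\tfrac12,\pi,w\}\}.$$

Once the child's type is determined, this value is $1/2$ for $\pi=0$ and $3/4$ for $\pi=1$.

For $b=0$, a single toss takes $\pi$ from $1/2$ to $0$ or $1$. The value just before this toss is $5/8$, and it is the same at every earlier decision.

For $b=1$, work backward through block $\tau$. After two tosses that disagree, $\pi=1/2$ and the value is $5/8$. After one toss, $\pi$ is $3/4$ or $1/4$ with equal probability. In the first case the value is $3/4$. In the second it is $\frac12(\frac12+\frac58)=\frac9{16}$. The value before the block is therefore $\frac12(\frac34+\frac9{16})=\frac{21}{32}$, and it is the same at every earlier decision.

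Since $\frac{21}{32}=\frac58+\frac1{32}$, undoing the rescaling proves the lemma. ∎

### 3.2 The cost of learning the type

Each level divides the gap between the values by a constant. We now show that it multiplies the cost of detecting the gap by $m/2$.

We generate the instance on demand with a *responder*. It answers queries for labels, and it *asks* for its own type only when it needs it. At level $0$, it asks at the first query and returns the type.

At level $\ell\ge1$, the responder draws $\tau$ and forwards each query to an independent responder for the appropriate child. When child $y$ asks for its type, there are three cases.

1. No child with the same first $\tau-1$ blocks has asked before. The responder supplies a fresh uniform bit.
2. The first such child was $y'$, and $y'_\tau=y_\tau$. The responder repeats the bit that it supplied to $y'$.
3. The first such child was $y'$, and $y'_\tau\ne y_\tau$. The responder asks for its own type $b$, unless it has already done so. It supplies the bit of $y'$ plus $h_b(y'_\tau)+h_b(y_\tau)$, modulo two.

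The bits $\beta_w$ are independent and uniform, so the supplied types have the correct joint distribution. By induction, the answers are distributed as those of a random instance of type $b$. Until the responder asks, its behavior does not depend on $b$.

**Lemma 3.2** *Let any randomized adaptive procedure query a responder of level $\ell$, and stop the interaction when the responder asks. Let $Q$ count the queries, including the one that causes it to ask. Then*

$$\Pr(\text{the responder asks})\le(2/m)^\ell\,\mathbb EQ.$$

**Proof:** The claim is immediate for $\ell=0$. For $\ell\ge1$, let $N$ be the number of children that ask before the interaction stops, including the last one.

Consider one child. Until it asks, the rest of the system is a randomized procedure querying it. Applying the induction hypothesis to each child and summing gives

$$\mathbb EN\le(2/m)^{\ell-1}\,\mathbb EQ.\tag{2}$$

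Now fix the random choices of the querying procedure and of all the children. These are independent of $\tau$ and of the parent's fresh bits. The next child to ask, if any, is determined by the bits supplied so far. The first $m$ requests thus follow one of at most $2^{m-1}$ paths in a fixed binary decision tree.

Case 3 requires $\tau$ to be the first block at which two requesting words differ. Any $m$ words have at most $m-1$ such positions, since their prefix tree has at most $m-1$ branching nodes. Hence case 3 occurs within the first $m$ requests with probability at most $m2^m/n\le1/m$.

Whether $N\ge1$ is determined by the choices we fixed. Averaging over them, we obtain

$$\Pr(\text{the responder asks})\le\frac{\Pr(N\ge1)}m+\Pr(N>m)\le\frac{2\,\mathbb EN}m.$$

Together with Eq. (2), this proves the lemma. ∎

Suppose an algorithm identifies the type of every level-$k$ instance with probability at least $2/3$. Run it against responders of both types, using the same random choices. The two runs agree until the responder asks, so this must happen with probability at least $1/3$. On some instance, the expected number of calls is therefore at least

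$$\tfrac13(m/2)^k.\tag{3}$$

### 3.3 Proof of Theorem 2.1(a)

Take $m=\lfloor\frac14\log_2H\rfloor$ and $k=\lfloor\log_{32}(1/(16\epsilon))\rfloor$. Then $n\le\sqrt H$ and $\frac1{14}\log_2(1/\epsilon)\le k\le\frac15\sqrt H$. For large $H$ we have $T\le H$.

Multiply every reward at time $t$ by $\gamma^{T-t}$. The discounted value of the new game is $\gamma^T$ times the undiscounted value of the old one, and $\gamma^T\ge1/4$. By Lemma 3.1, the values of the two types differ by at least $32^{-k}/4\ge4\epsilon$. An $\epsilon$-accurate estimate identifies the type, and Eq. (3) gives the first bound.

For the second bound, let $\Lambda=\lfloor H^{1/4}\rfloor$ and $k=\lfloor\log_{32}(\Lambda/16)\rfloor$. We multiply the undiscounted payoffs by $\Lambda$ and pay them in installments. Replace each decision of round $\ell$ by the following sequence, placing its toss, if any, at the end.

1. Over $\Lambda$ steps, bring the accumulated reward of every surviving play to $\Lambda\,\mathrm{cap}_\ell$.
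2. Give the opponent the choice to cancel, with no further payment.
3. Over $\Lambda$ steps, bring the accumulated reward to $\Lambda\,\mathrm{floor}_\ell$.
4. Give the agent the choice to quit, commit or wait, with no further payment.

As before, actions take effect only in the waiting stage. After the last round, use $\Lambda$ steps to bring the total to $\Lambda$ times the label.

Every installment lies in $[-1,1]$, and a call still reveals at most one label. The formula for the value of a decision is unchanged. The game lasts $O(H^{3/4}\log H)$ steps, which is at most $H$ for large $H$. After discounting as above, the two values differ by at least $\Lambda32^{-k}/4\ge4$. Eq. (3) now gives $H^{\Omega(\log\log H)}$. ∎

Choosing a good move is equally hard. To see this, give the agent an initial choice between playing the game and taking the midpoint of its two possible values.

## 4 Stable Approximation Without Basis Functions

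We turn to part (b), beginning with a single stage. After dividing rewards by $2H$, Eq. (1) takes the form

$$V(s)=f_s(\gamma PV(s)),\qquad |V|\le\tfrac12.\tag{4}$$

Each $f_s$ is nondecreasing and can be evaluated by one linear program. It is also 1-Lipschitz, which is the pointwise non-expansion property of Lagoudakis and Parr (2002). Actions play no further role, and we reuse their letters.

This section approximates $V$ by an array of equations whose depth is $O(\log(H/\epsilon))$. The construction combines upper and lower solutions (Sattinger, 1972) with proximal regularization (Rockafellar, 1976). Section 5 shows how to sample from it.

Write $A=I-\gamma P$. All functions below are bounded.

**Lemma 4.1** *If $Aw\le0$ at every state where $w>0$, then $w\le0$.*

Indeed, if $M=\sup w>0$, then $Aw(s)>0$ at any state with $w(s)>\gamma M$. We will use the following consequence, called *comparison*. If $F(x)(s)=Ax(s)+h_s(x(s))$ with every $h_s$ nondecreasing, then $F(x)\le F(x')$ implies $x\le x'$.

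### 4.1 Thresholds

For a function $g(s,u)$, let $\bar g(s)$ be its mean over $u$ uniform in $[-1,1]$. Define

$$\xi_0(s,u)=\inf\{t\in[-1,1]:t\ge f_s(t+u)\},$$

with value $1$ if the set is empty. The function $t-f_s(t+u)$ is nondecreasing in $t$. Bisection therefore computes a number $\xi(s,u)\in[-1,1]$ within $\epsilon/4$ of $\xi_0(s,u)$, using $O(\log(1/\epsilon))$ linear programs.

We say that $\sigma(s,u)\in[-1,1]$ is *$e$-consistent* with $x(s)$ if $\sigma=\operatorname{sign}(x-\xi)$ whenever $|x-\xi|>e$.

Let $y=-AV\in[-1,1]$ and $\sigma^*=\operatorname{sign}(y-u)$. Then $AV+\bar\sigma^*=0$ and $V=f_s(V+y)$. If $u<y$, then $V\ge f_s(V+u)$, so $\xi_0\le V$. If $u>y$ and $t<V$, then $f_s(t+u)\ge\min\{V,t+u-y\}>t$, so $\xi_0\ge V$. Thus $\sigma^*$ is $(\epsilon/4)$-consistent with $V$, apart from the single value $u=y$, which affects no average.

### 4.2 An array of brackets

A *node* is a pair $v=(j,k)$ of nonnegative integers, and $|v|=j+k$. Throughout, its neighbors are denoted

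$$a=(j-1,k),\qquad b=(j,k-1),\qquad c=(j-1,k-1).$$

Let $e_v=3^j9^{-k}$ and $\delta=1/660$. Let $\varphi(t)$ be $(1+t)/2$ clipped to $[0,1]$. Each node carries functions $x_v^\pm(s)$, $\sigma_v^\pm(s,u)$ and $\rho_v(s,u)>0$. We write $\nu_v=\sigma_v^+-\sigma_v^-$.

On the boundary of the array these functions are constant:

- If $k=0$, then $x_v^\pm=\sigma_v^\pm=0$ and $\rho_v=\delta^j$.
- If $j=0$ and $k\ge1$, then $x_v^\pm=\sigma_v^\pm=\pm1$ and $\rho_v=5^k$.

At an interior node, define

$$\begin{aligned}
\rho_v&=5\rho_b+\delta(\rho_a+\nu_a),\\
B^+&=\min\{x_a^++2e_a,\ x_b^++2e_b\},\\
B^-&=\max\{x_a^--2e_a,\ x_b^--2e_b\},\\
Y(x)&=\sigma_a^-+\nu_a\,\varphi\big((x-\xi)/e_a\big).
\end{aligned}$$

Let $x_v^\pm$ solve

$$Ax+\bar Y(x)=\bar\rho_v\,(B^\pm-x)/e_b,\tag{5}$$

and set $\sigma_v^\pm=Y(x_v^\pm)$. We verify below that $\nu_a\ge0$. Eq. (5) then determines $x(s)$ as a 1-Lipschitz function of $\gamma Px(s)$, so it has a unique bounded solution.

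At every node, define $t_v^\pm(s)$ by

$$Ax_v^\pm+\bar\sigma_v^\pm=\bar\rho_v\,t_v^\pm.\tag{6}$$

In the interior, $t_v^\pm=(B^\pm-x_v^\pm)/e_b$.

The two indices control two kinds of error. Increasing $k$ reduces the tolerance $e_v$ with which thresholds are compared. Increasing $j$ reduces the accumulated residual in Eq. (6).

**Lemma 4.2** *At every node:*

1. *$x_v^-\le x_v^+$ and $-1\le\sigma_v^-\le\sigma_v^+\le1$.*
2. *$\sigma_v^\pm$ is $e_v$-consistent with $x_v^\pm$.*
3. *$0\le\pm t_v^\pm\le5$.*
4. *If $j\ge1$, then $\pm(x_v^\pm-x_a^\pm)\le2e_a$. If $k\ge1$, then $|x_v^\pm-x_b^\pm|\le3e_b$.*

**Proof:** The boundary cases follow from the definitions. At an interior node we use induction on $|v|$. Put $e=e_a$ and $E=e_b$, so that $E=27e$ and $e_c=E/3$. Let $F(x)=Ax+\bar Y(x)$. We treat the plus sign, as the minus sign is symmetric.

Wherever $\sigma_a^+>-1$, consistency gives $\xi\le x_a^++e$. Elsewhere $\nu_a=0$. Hence $Y(x_a^++2e)=\sigma_a^+$, and similarly $Y(x_a^--2e)=\sigma_a^-$. By Eq. (6) at $a$,

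$$F(x_a^--2e)\le0\le F(x_a^++2e).\tag{7}$$

*We first show that $F(B^+)\ge0$.* If $x\le x'$ everywhere and $x(s)=x'(s)$, then $Ax(s)\ge Ax'(s)$. Together with Eq. (7), this handles the states where $B^+=x_a^++2e$.

At any other state, $x_b^++E<x_a^+-e$. For each $u$ with $\sigma_b^+>-1$ we have $\xi\le x_b^++E$, so $\sigma_a^+=1$ and $Y(B^+)=1$. Thus $Y(B^+)\ge\sigma_b^+$ for all $u$, and $F(B^+)\ge Ax_b^++\bar\sigma_b^+\ge0$.

*Next, let $Z=\max\{x_a^--2e,\ x_b^+-2E\}$. We show that $F(Z)\le\bar\rho_v$.* Eq. (7) handles the states where the first term attains the maximum.

At any other state, $x_b^+-E>x_a^-+e$. For each $u$ with $\sigma_b^+<1$ we have $\xi\ge x_b^+-E$, so $\sigma_a^-=-1$ and $Y(Z)=-1$. Thus $F(Z)\le Ax_b^++\bar\sigma_b^+\le5\bar\rho_b\le\bar\rho_v$.

*We also have $Z\le B^+$.* Comparison gives $x_a^--2e\le B^+$. Property 4 at $b$ and at $a$ gives

$$x_b^+\le x_c^++2e_c\le x_a^++5e_c\le x_a^++2E,$$

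so $x_b^+-2E\le B^+$ as well.

The operator $J(x)=F(x)+\bar\rho_v(x-B^+)/E$ therefore satisfies $J(Z-E)\le0\le J(B^+)$. Since $J(x_v^+)=0$, comparison yields

$$x_b^+-3E\le Z-E\le x_v^+\le B^+.$$

This proves properties 3 and 4.

Now $F(x_v^-)\le0\le F(x_v^+)$, so

$$x_a^--2e\le x_v^-\le x_v^+\le x_a^++2e.$$

Property 1 follows because $Y$ is nondecreasing with values in $[\sigma_a^-,\sigma_a^+]$. Finally, if $x_v^\pm-\xi>3e=e_v$, then $\xi<x_a^+-e$, so $\sigma_v^\pm=\sigma_a^+=1$. The case $x_v^\pm-\xi<-e_v$ is symmetric. ∎

**Lemma 4.3** *For $v=(n,n)$, we have $\|x_v^+-V\|_\infty\le(10H+1)3^{-n}+\epsilon/4$.*

**Proof:** For any node, let $w=V-x_v^+-e_v-\epsilon/4$. At a state where $w>0$, each $u$ satisfies $\xi<V-\epsilon/4$ or $\xi>x_v^++e_v$. Hence $\bar\sigma^*\ge\bar\sigma_v^+$ there, and Eq. (6) gives $Aw\le0$. Lemma 4.1 and symmetry show that

$$x_v^--e_v-\epsilon/4\le V\le x_v^++e_v+\epsilon/4.$$

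It remains to bound the width of this bracket. The operator $A^{-1}=\sum_t\gamma^tP^t$ is positive, so Eq. (6) gives

$$(x_v^+-x_v^-)+A^{-1}\bar\nu_v\le10R_v,\qquad\text{where } R_v=\|A^{-1}\bar\rho_v\|_\infty.$$

Both terms on the left are nonnegative. It follows that $R_v\le5R_b+11\delta R_a$ in the interior. Induction from the boundary gives $R_{(j,k)}\le H\,10^k30^{-j}$. At $(n,n)$ we have $R_v\le H3^{-n}$ and $e_v=3^{-n}$. ∎

## 5 Efficient Simulation

We now evaluate the array at a cost that grows by only a constant factor per layer. In this section $C$ denotes absolute constants, which may change from line to line. We write $\|\cdot\|_2$ for the root mean square of a random variable. Set

$$D=28/\delta,\qquad K=10^4,\qquad \mu=\frac1{3DK},\qquad \eta_\ell=4(1-\mu/4)^\ell.$$

The integers $\ell_0$ and $N_0$ below are sufficiently large absolute constants, and $C$ does not depend on them.

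### 5.1 A local equation

Call $a$ and $b$, when they exist, the *parents* of $v$. In the interior, $\nu_v\le\nu_a\le\rho_v/\delta$. The bound $\nu_v\le\rho_v/\delta$ also holds on the boundary. Hence every node other than $(0,0)$ satisfies

$$\delta\max_{\text{parents }w}\rho_w\le\rho_v\le7\max_{\text{parents }w}\rho_w.\tag{8}$$

Let $d_v^\pm=\sigma_v^\pm-\sigma_a^\pm$, with $d_v^\pm=0$ when $j=0$. The *profile* of $v$ at $(s,u)$ is the vector

$$\Pi_v=\big(x_v^\pm/e_v,\ \log\rho_v,\ \nu_v/\rho_v,\ t_v^\pm,\ d_v^\pm/\rho_v\big).$$

The entries after $\log\rho_v$ are bounded by $660$ in absolute value. Boundary profiles are known constants.

Fix an interior node and a sign, which we suppress. As in multi-index Monte Carlo (Haji-Ali, Nobile & Tempone, 2016), we work with a mixed difference:

$$\tilde x=x_a+x_b-x_c,\qquad z=(x_v-\tilde x)/e_b.$$

Property 4 of Lemma 4.2 gives $|z|\le4$. By Eq. (6), $e_bAz$ is the mean over $u$ of

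$$\rho_vt_v-\rho_at_a-\rho_bt_b+\rho_ct_c-d_v+d_b.$$

Substituting the definitions of $t_v$ and $d_v$, we obtain

$$e_bAz=\overline{\rho_v\Psi(z)},\qquad \Psi(r)=\lambda_0-r-\lambda_1\varphi(\lambda_2+27r).\tag{9}$$

The coefficients are $\lambda_1=\nu_a/\rho_v$, $\lambda_2=(\tilde x-\xi)/e_a$, and

$$\lambda_0=\frac{B-\tilde x}{e_b}+\frac{\rho_ct_c-\rho_at_a-\rho_bt_b+d_b+\chi\nu_a}{\rho_v},$$

where $\chi$ is $1$ for the plus sign and $0$ for the minus sign. The first term of $\lambda_0$ equals $t_v+z$, so $|\lambda_0|\le C$. Also $0\le\lambda_1\le660$. Thus $\Psi$ has slopes in $[-K,-1]$ and is bounded by $C$ on $[-4,4]$.

**Lemma 5.1** *Given $\xi$, the numbers $\log\rho_v,\lambda_0,\lambda_1,\lambda_2$ are computed from $\Pi_a,\Pi_b,\Pi_c$ by a $C$-Lipschitz map. The profile $\Pi_v$ is computed from these three profiles and $z^\pm$ by another such map. Both maps are defined on all real inputs, and the first keeps $\lambda_0,\lambda_1$ bounded by $C$.*

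**Proof:** We have

$$\log\rho_v=\log\Big(5\exp(\log\rho_b)+\delta(1+\nu_a/\rho_a)\exp(\log\rho_a)\Big),$$

which is Lipschitz in its three arguments when $\nu_a/\rho_a\ge0$. For $w\in\{a,b,c\}$, the ratio $\rho_w/\rho_v$ is the exponential of a difference of logarithms. By Eq. (8), that difference is at most $2\log660$.

Everything else is formed by linear combinations with bounded coefficients, minima, maxima, $\varphi$, and products of bounded factors. Clip each bounded input and intermediate quantity to its known range. This preserves the true values and makes every operation globally $C$-Lipschitz. ∎

We define three mutually recursive procedures. Every invocation uses fresh randomness.

- $\mathrm{Diff}(v,\ell,s)$ estimates $z(s)$, for a given sign, by a number in $[-4,4]$.
- $\mathrm{Prof}(v,\ell,s,u)$ estimates $\Pi_v(s,u)$.
- $\mathrm{Next}(v,s)$ samples a future point at which to evaluate Eq. (9).

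We prove by induction on $|v|$, and then on $\ell$, that the first two have root mean square error at most $\eta_\ell$ at every input.

On the boundary, Prof is exact. In the interior, it calls Prof at $a,b,c$ and Diff at $v$ for both signs, all at level $\ell+\ell_0$. It then applies Lemma 5.1. Its error is at most $C\eta_{\ell+\ell_0}\le\eta_\ell$.

### 5.2 Sampling future states

Evaluating profiles at every state of a trajectory would cost a factor $H$ per layer. We avoid this by thinning (Lewis & Shedler, 1979), with the cheapest tests applied first.

Let $N=|v|$. For $0\le i\le N$, define

$$m_i(s,u)=14^i\max\{\rho_w(s,u):w\le v,\ |w|=N-i\},$$

where $w\le v$ is meant coordinatewise. Then $m_0=\rho_v$ and $m_N=14^N$. By Eq. (8), $2\le m_{i+1}/m_i\le D/2$.

Starting from $q_N=14^N$, generate $q_{N-1},\dots,q_1$ as follows. Estimate $m_i$ by calling Prof at level $i\ell_0$ for the at most $i+1$ nodes involved. Clip the estimate to $[q_{i+1}/D,\ q_{i+1}]$, and call the result $q_i$. By Chebyshev's inequality and a union bound, the unclipped estimate is within a factor $2$ of $m_i$ except with probability at most $D^{-3}$.

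Let $L_i=\max\{q_i/m_i,\ m_i/q_i\}$. We always have $L_i\le(D/2)L_{i+1}$. Suppose the estimate is within a factor $2$.

- If it is clipped from above, then $q_i\le2m_i$ and $m_i/q_i\le L_{i+1}/2$.
- If it is clipped from below, then $q_i\ge m_i/2$ and $q_i/m_i\le L_{i+1}/2$.

So in this event $L_i\le\max\{2,L_{i+1}/2\}$. It follows that $\mathbb EL_i^3\le8+\frac14\mathbb EL_{i+1}^3$, and therefore

$$\mathbb EL_i^3\le11,\qquad \mathbb EL_i\le3.\tag{10}$$

Write $q=q_1$, and let $Q(s)$ be its mean over $u$ and the estimates. Eq. (10) and Jensen's inequality give

$$\tfrac23\bar\rho_v\le Q\le\tfrac{3D}2\bar\rho_v.\tag{11}$$

Let $\Lambda=2K\,14^N/e_b$. The procedure Next repeats the following step from the current state.

- With probability $1/(1+\Lambda)$, advance the chain: *die* with probability $1-\gamma$, and otherwise move to a sampled successor.
- Otherwise draw $u$ uniformly from $[-1,1]$ and $U$ uniformly from $[0,14^N]$. Generate $q_{N-1},\dots,q_1$, abandoning the step as soon as some $q_i<U$. If none is, return $(S,u,q)$, where $S$ is the current state.

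Put $W=\rho_v(S,u)/q$. Every function of the output is taken to be zero if Next dies.

**Lemma 5.2** *The output of $\mathrm{Next}(v,s)$ has the following properties.*

1. *$z(s)=\mathbb E\big[z(S)+W\Psi(z(S))/(2K)\big]$, where $\Psi$ has its coefficients at $(S,u)$.*
2. *Given $S$, the map $r\mapsto r+\mathbb E[W\Psi(r)\mid S]/(2K)$ is $(1-\mu)$-Lipschitz.*
3. *$\mathbb E[W^4\mid S]\le3$.*

*In expectation, Next takes at most $HC^N$ steps and generates $q_i$ at most $C^i$ times.*

**Proof:** Let $w(s)$ be the expectation of a function $g$ of the output. Conditioning on the first step gives

$$\Big(A+\frac{2KQ}{e_b}\Big)w=\frac{2K}{e_b}\,\mathbb E_{u,q}\big[q\,g(s,u,q)\big],$$

where the last expectation uses the law of $(u,q)$ before acceptance. For the function $g$ in property 1, Eq. (9) shows that the right side is $(A+2KQ/e_b)z$. Comparison gives $w=z$.

Given $S$, the returned pair $(u,q)$ has its original law reweighted by $q/Q(S)$. Hence $\mathbb E[W\mid S]=\bar\rho_v/Q$, which lies in $[2/(3D),\,3/2]$. The slopes of $\Psi$ lie in $[-K,-1]$, so those of the map in property 2 lie in $[1/4,\,1-\mu]$.

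Since $\rho_v/q\le L_1/2$, Eqs. (10) and (11) give $\mathbb E[W^4\mid S]\le\frac{11}8\,\bar\rho_v/Q\le3$.

Each step dies with probability $1/(H(1+\Lambda))$, which bounds the expected number of steps. A step generates $q_i$ only if $U\le q_{i+1}$. By Eqs. (10) and (11), at every state this is at most $C^i$ times as likely as returning in that step. Summing over the steps proves the last claim, since Next returns at most once. ∎

### 5.3 Multilevel estimation

We solve the contraction in Lemma 5.2 by multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), in the recursive form used by Beck et al. (2023).

At level $0$, Diff returns zero. To define higher levels, take an output $(S,u,q)$ of Next and an integer $i\ge0$. Put $\eta=\eta_{i+\ell_0}$, and compute:

- $\hat z=\mathrm{Diff}(v,i,S)$.
- Three independent estimates of $(\log\rho_v,\lambda_0,\lambda_1,\lambda_2)$, using Lemma 5.1 and Prof at $a,b,c$ with level $i+\ell_0$.

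Let $\hat\Psi$ use the coefficients from the first estimate. Let $\log\hat\rho$ be the median of the three estimates of $\log\rho_v$. Define

$$\hat W=\min\{\hat\rho/q,\ 1/\eta\},\qquad X_i=\hat z+\hat W\hat\Psi(\hat z)/(2K).$$

Put $X_{-1}=0$. One *copy* of $X_i-X_{i-1}$ computes both terms from the same output of Next. For $\ell\ge1$, Diff returns

$$\sum_{i=0}^{\ell-1}\Big(\text{the average of }N_0^{\ell-i}\text{ independent copies of }X_i-X_{i-1}\Big),\tag{12}$$

clipped to $[-4,4]$.

**Lemma 5.3** *The root mean square error of $\mathrm{Diff}(v,\ell,s)$ is at most $\eta_\ell$.*

**Proof:** Condition on the output of Next, and let $\zeta=\log\hat\rho-\log\rho_v$. At least two of the three independent errors have absolute value at least $|\zeta|$. Hence $\mathbb E\zeta^4\le C\eta^4$.

If $|\zeta|\le1$, then $|\hat W-W|\le2W|\zeta|+\max\{0,W-1/\eta\}$. If $|\zeta|>1$, we use $|\hat W-W|\le\max\{W,1/\eta\}$. In both cases

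$$|\hat W-W|\le2W|\zeta|+\eta W^2+\zeta^2/\eta.$$

Property 3 of Lemma 5.2 now gives $\|\hat W-W\|_2\le C\eta$.

The function $\hat\Psi$ is bounded by $C$ on $[-4,4]$. Its uniform distance from $\Psi$ has conditional root mean square at most $C\eta$. So, with $X_i^\circ=\hat z+W\Psi(\hat z)/(2K)$,

$$\|X_i-X_i^\circ\|_2\le C\eta_{i+\ell_0}\le\tfrac\mu2\eta_i.$$

Given $S$, the estimate $\hat z$ is independent of $(u,q)$ and has error at most $\eta_i$. Properties 1 and 2 of Lemma 5.2 give $|\mathbb EX_i^\circ-z(s)|\le(1-\mu)\eta_i$. Therefore

$$|\mathbb EX_i-z(s)|\le(1-\mu/2)\eta_i.$$

Moreover, $X_i$ is within $C\eta_i$, in root mean square, of the random variable in property 1. That variable has root mean square at most $C$. Thus $\|X_i-X_{i-1}\|_2\le C\eta_i$ for all $i\ge0$.

The sum in Eq. (12) has mean $\mathbb EX_{\ell-1}$. Its standard deviation is at most

$$\sum_{i<\ell}C\eta_iN_0^{-(\ell-i)/2}\le\tfrac\mu4\eta_{\ell-1}.$$

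Its error is therefore at most $(1-\mu/4)\eta_{\ell-1}=\eta_\ell$. Clipping does not increase the error. ∎

**Theorem 5.4** *For $\epsilon\le1/2$, the solution of Eq. (4) can be estimated at any given state with root mean square error $\epsilon$, at expected cost $(H/\epsilon)^{O(1)}$.*

**Proof:** Measure cost in units of $CH\log(1/\epsilon)$, so that one unit covers the computation of a threshold. Let $\beta=5N_0$, and let $\alpha$ be a constant that is large compared with $\beta^{2\ell_0}$. We claim that at every input with $|v|=N$, the expected costs satisfy

$$\mathrm{Next}\le\alpha^N,\qquad \mathrm{Diff}\le\alpha^N\beta^\ell,\qquad \mathrm{Prof}\le3\alpha^N\beta^{\ell+\ell_0}.$$

We use the same induction as before. By Lemma 5.2, Next costs at most

$$C^N+\sum_{i\ge1}C^i\alpha^{N-i}\beta^{(i+1)\ell_0}\le\alpha^N.$$

One copy of $X_i-X_{i-1}$ uses one call to Next, at most two to Diff, and at most eighteen to Prof at earlier nodes. It costs at most

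$$\alpha^N\beta^i\big(3+C\beta^{2\ell_0}/\alpha\big)\le4\alpha^N\beta^i.$$

Hence Diff costs at most $4\alpha^N\beta^\ell\sum_{r\ge1}5^{-r}=\alpha^N\beta^\ell$. Finally, Prof costs at most $\alpha^N\beta^{\ell+\ell_0}(2+10\beta^{\ell_0}/\alpha)$. This proves the claim.

Now take $n=\lceil\log_3(44H/\epsilon)\rceil$ and $v=(n,n)$. Call $\mathrm{Prof}(v,0,s,0)$, and multiply its estimate of $x_v^+/e_v$ by $e_v$. The sampling error is at most $4\cdot3^{-n}\le\epsilon/4$. By Lemma 4.3, the approximation error is at most $\epsilon/2$. The cost is $O(\alpha^{2n})$ units, which is polynomial in $H/\epsilon$. ∎

### 5.4 Proof of Theorem 2.1(b)

Let $G$ be acyclic with $M$ stages. We show, in reverse topological order, that each $V(\cdot,i)$ can be estimated with mean absolute error $\epsilon$ at polynomial expected cost.

Suppose this holds for all successors $i'$ of stage $i$. We can estimate $PV(s,i')$ by averaging estimates at independently sampled next states. Polynomially many samples give a mean absolute error of at most $\epsilon/(2HM)$. All estimates are clipped to $[-H,H]$.

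Whenever a state is generated, compute these estimates once and store them with it. The augmented states form an uncontrolled Markov chain, and a call to this chain has polynomial expected cost.

Substituting the stored numbers into Eq. (1) gives a one-stage game on the augmented chain, with rewards bounded by $H$. Let $\hat V$ be its value. Let $\Delta(s)$ be the mean of $|\hat V-V(s,i)|$ over the numbers stored at $s$. The value of a matrix game is 1-Lipschitz in its entries, so

$$\Delta\le\frac\epsilon{2H}+\gamma P\Delta,\qquad\text{and hence}\qquad\Delta\le\frac\epsilon2.$$

After rescaling the rewards, Theorem 5.4 estimates $\hat V$ with mean absolute error $\epsilon/2$ using polynomially many augmented calls. This completes the induction. At most $M$ polynomial bounds have been composed, so the total cost is $(H/\epsilon)^{C_G}$. Replacing $\epsilon$ by $\epsilon/3$ and applying Markov's inequality gives success probability $2/3$. ∎

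## 6 Conclusions and Future Work

We have determined the fixed stage graphs for which zero-sum games along an arbitrary uncontrolled chain can be valued at polynomial simulation cost. Any fixed number of irreversible stage changes can be handled, and a single cycle cannot. A buffer that can both fill and drain has a cyclic stage graph. A polynomial guarantee for flow control games in a general random environment must therefore use more than the small size of the buffer, such as convex costs or good basis functions.

The results leave three gaps. We prove no matching upper bound for cyclic graphs, so the true cost there may exceed our lower bound. The hard games need both players, and our argument does not decide whether cycles are also an obstacle for MDPs. Finally, the exponent for acyclic graphs is far too large for practical use, even with one stage.
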